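# Loss of Stability and Width-Independent Trapping of ReLU Policy Gradient for Vector LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the scalar linear-quadratic regulator, policy gradient on a wide, bias-free, one-hidden-layer ReLU controller preserves stability and converges to the optimum. We show that this guarantee fails in every dimension $n\ge2$. For each discount factor, we construct a controllable single-input problem, either deterministic or with Gaussian noise, on which linear policy gradient converges geometrically through stabilizing gains. On the same problem, ReLU policy gradient from the Gaussian initialization of the scalar theory reaches a destabilizing controller with probability $1-e^{-\Omega(m)}$ at every sufficiently large width $m$. The cost of this controller exceeds the optimal cost by any prescribed factor. No continuous descent can repair it: on every path back to a stabilizing controller, through networks of any width, the cost gap must first rise by a fixed factor.

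## I. INTRODUCTION

The linear-quadratic regulator (LQR) is the usual first test of a method that learns controllers by gradient descent. Over linear gains, its cost is gradient dominated and policy gradient converges globally [3], [4], [5]. Rodriguez-Gil and Uribe [1] proved an analogous result for residual, bias-free, one-hidden-layer ReLU controllers on scalar plants. With high probability over a Gaussian initialization, all iterates are stabilizing and the cost converges geometrically. They later treated constrained scalar problems [2]. Higher-dimensional systems are left open in [1].

There are reasons to expect a positive extension. The optimal policy is exactly representable, and wide neural policies have optimality guarantees under approximation assumptions [6]. Width also lowers the barriers of supervised ReLU landscapes [7] and connects the superlevel sets of neural policies in finite Markov decision processes [8].

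The known negative results concern other situations. The closest is due to Chen and Agazzi [9], who constructed a spurious local minimum for a designed two-parameter policy class, with training started at that minimum. Linear policy gradient can extrapolate poorly [10] or reach the stability boundary [11] when the initial covariance is singular. A discounted optimum may also be destabilizing itself [12]. None of these results decides what a wide, randomly initialized network does on a problem that linear policy gradient solves safely.

*We show that it can lose stability and be unable to regain it by descent.* In suitable coordinates $z=(\xi,\zeta,\dots)$, let $f(z)$ be the applied input minus the optimal input. In our construction,

$$
\begin{aligned}
&\text{(Baseline)} && f(z)=\zeta-\xi,\\
&\text{(Linear training)} && f(z)\to0,\\
&\text{(ReLU training)} && f(z)\approx\zeta\,\mathbf 1_{\{\xi>0\}}.
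\end{aligned}
$$

The network learns the optimal gain on one half-space and a destabilizing gain on the other. It is held there by the identity $\sigma(t)-\sigma(-t)=t$, which makes the odd part of a bias-free one-hidden-layer ReLU network linear at every width (see, e.g., [13]). Our contributions are:

- We construct a cost barrier that is uniform over all widths and all weight magnitudes, and that persists under Gaussian process noise.
- We prove that every controller behind this barrier is destabilizing, using only its odd part.
- We derive the gain dynamics induced by training both layers, and show that they carry the Gaussian initialization behind the barrier with high probability.

The main theorem is in Section II. Section III constructs the problem and its barrier, Section IV analyzes training, and Section V combines the two.

## II. PROBLEM FORMULATION AND MAIN RESULT

We study the single-input system

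$$
x_{t+1}=Ax_t+Bu_t+\Sigma^{1/2}\omega_t,\qquad x_t\in\mathbb R^n,\quad x_0\sim\mathcal D,
$$

where the $\omega_t\sim\mathcal N(0,I)$ are independent of each other and of $x_0$. The problem is *deterministic* if $\Sigma=0$ and *noisy* if $\Sigma\succ0$. For $Q\succ0$ and $\gamma\in(0,1)$, a feedback $u_t=\mu(x_t)$ has cost

$$
\mathcal J(\mu)\triangleq\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^\top Qx_t+u_t^2\big)\in[0,\infty].
$$

Let $K^\star$ be the optimal gain, $\mathcal J^\star$ its cost, and $\Delta(\mu)\triangleq\mathcal J(\mu)-\mathcal J^\star$. A feedback is *stabilizing* if the origin is globally asymptotically stable for $x\mapsto Ax+B\mu(x)$. The following assumptions reduce to those of [1] when $n=1$.

**Assumption 1.** The pair $(A,B)$ is controllable, and both $K^\star$ and a given baseline gain $K_0$ are stabilizing.

**Assumption 2.** The law $\mathcal D$ has finite second moments and gives positive mass to each half-space $\{x:w^\top x>0\}$, $w\ne0$. In particular, $\mathbb E[x_0x_0^\top]\succ0$.

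With $\sigma(t)=\max\{t,0\}$, the controller and its update are

$$
\mu_\theta(x)=K_0x+\sum_{j=1}^m v_j\,\sigma(w_j^\top x),\qquad
\theta_{k+1}=\theta_k-\eta_k\nabla_\theta\mathcal J(\mu_{\theta_k}),\tag{1}
$$

where $\theta=(w_j,v_j)_{j\le m}$. As in [1], gradients are exact and use the convention $\sigma'(0)=0$.

Let $\mathcal P$ be the space of continuous, positively homogeneous maps $\mu:\mathbb R^n\to\mathbb R$ for which $\mu(x)-\mu(-x)$ is linear, with the supremum norm on the unit sphere. It contains every $\mu_\theta$ of every width, and $\theta\mapsto\mu_\theta$ is continuous.

**Theorem 1.** *Fix $n\ge2$, $\gamma\in(0,1)$, and $\Gamma\ge2$. In both the deterministic and the noisy setting, there exist a problem satisfying Assumptions 1–2, a set $\mathcal T\subset\mathcal P$, and positive constants $\Delta^\circ,\beta_0,m_0,C_0$ and $\eta_0\le T$ with the following properties.*

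*(i) (Linear training succeeds) Every linear gain with cost at most $\mathcal J(K_0)$ is stabilizing. Policy gradient on the gain, started at $K_0$ with a small enough constant step, converges geometrically to $K^\star$ through such gains.*

*(ii) (Instability) Let $1-\delta^\star$ be the spectral radius of $A+BK^\star$. Every $\mu\in\mathcal T$ has $\mathcal J(\mu)\ge\Gamma\mathcal J^\star$ and satisfies*

$$
Ax+B\mu(x)=\lambda x\quad\text{for some }x\ne0\text{ and }\lambda\ge1+\delta^\star .
$$

*(iii) (Barrier) A continuous path in $\mathcal P$ that starts in $\mathcal T$ and satisfies $\Delta\le(1+\gamma/2)\Delta^\circ$ throughout remains in $\mathcal T$.*

*(iv) (Capture) Let $\beta\ge\beta_0$ and $m\ge m_0$, and draw independently $w_{j,0}\sim\mathcal N(0,\beta I/m)$ and $v_{j,0}\sim\mathcal N(0,\beta^{-2}/m)$. With probability at least $1-e^{-C_0m}$, the controller $\mu_{\theta_0}$ is stabilizing and, for every sequence of steps $0<\eta_k\le\eta_0/\beta$,*

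$$
\mu_{\theta_k}\in\mathcal T\ \text{ and }\ \Delta(\mu_{\theta_k})\le\Delta^\circ
\qquad\text{whenever}\quad T\le\beta\sum_{i<k}\eta_i\le\Gamma T .
$$

If $\sum_k\eta_k=\infty$, some index $N$ lies in the window of (iv). Thus no increase in width or initialization scale, and no decrease in the constant step size, extends Theorem 1 of [1] to any dimension $n\ge2$.

**Remark 1.** Part (iii) does not depend on the algorithm used after step $N$. Stability is lost for all later times under gradient flow, natural gradient flow, or any discrete method whose cost along each step stays at or below its starting value. This remains true if $K_0$ is also trained, or if neurons with zero output weight are added. We do not prove that an unsafeguarded constant step keeps descending forever. After the window in (iv), such a run can leave $\mathcal T$ only by crossing controllers whose gap exceeds $(1+\gamma/2)\Delta(\mu_{\theta_N})$.

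**Remark 2.** The failure to optimize does not require discounting. If $\Sigma=0$, homogeneity shows that $\mathcal J$ is also the undiscounted cost of the plant $(\sqrt\gamma A,\sqrt\gamma B)$. Parts (iii), (iv), and the cost bound in (ii) therefore hold in the undiscounted setting of [3]. For $\gamma=1/4$, the optimal closed loop of that plant has spectral radius below $1/2$.

**Remark 3.** The law $\mathcal D$ has a positive density in the noisy case, and full support in the deterministic planar case. The problems are worst-case examples. Their coordinates are badly scaled, $\delta^\star$ is much smaller than $1-\gamma$, and $\Delta^\circ$ is small compared with the initial gap.

## III. CONTROLLER-LEVEL LANDSCAPE

The construction has four parameters, chosen in order: $M$ large, then $\alpha$ small, then $b$ small, then $\vartheta$ small. Constants $C$ and those implicit in $O(\cdot)$ depend only on $(n,\gamma,\Gamma)$, while $C_M$ may also depend on $M$. The symbol $o(1)$ denotes a quantity that vanishes as $b\to0$ with $M$ and $\alpha$ fixed, uniformly over the controllers considered. Set

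$$
g=\frac{\gamma}{40},\quad h=1-2g,\quad \ell=\frac{70}{\sqrt{1-\gamma}},\quad
\varepsilon=\frac1M,\quad \delta=\frac bM,\quad a=1-\frac b{10}.
$$

Let $s=0$ in the deterministic case and $s=M^{-1/3}$ in the noisy case.

Write $x=Sz$, where $S=\operatorname{diag}(1,\delta,\dots,\delta)$ and $z=(\xi,\zeta,y)$ with $y\in\mathbb R^{n-2}$. Let $F_y$ be one half of the lower shift matrix, and put

$$
F=\operatorname{diag}\left(\begin{bmatrix}a&\varepsilon b\\0&a\end{bmatrix},F_y\right),\qquad d=e_1+e_2+e_3 .
$$

When $n=2$, omit $y$, $F_y$, and $e_3$. For $M\ge10$ we have $\|F\|\le1$.

We identify a controller $\mu$ with its *excess input* $f(z)\triangleq\mu(Sz)-K^\star Sz$. Lemma 1 provides a plant whose closed loop is

$$
z_{t+1}=Fz_t+bf(z_t)\,d+sb\,\omega_t.\tag{2}
$$

The baseline $K_0$ is defined by $f(z)=\zeta-\xi$. Each $f\in\mathcal P$ has a *mean gain* $\kappa\in\mathbb R^n$, defined by

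$$
f(z)-f(-z)=2\kappa^\top z.\tag{3}
$$

The initial states are placed near the points

$$
p_1=e_1,\quad p_2=-e_1,\quad p_3=-\ell(e_1+e_2),\quad q=(1-g)b\,e_1-e_2,
$$

and near $-q$ and $-q'$, where $q'\triangleq Fq-bh\,d$. Both $q$ and $q'$ equal $-e_2+O(b)$, and the first coordinate of $q'$ is $b(g-\varepsilon+O(b))$.

Let $N_p=\mathcal N(p,s^2b^2I)$, which is a point mass if $s=0$. Let $\nu_0$ be the standard Gaussian conditioned on the cone $\mathcal C=\{|y|\le|(\xi,\zeta)|\}$. Define

$$
\nu=N_{p_1}+N_{p_2}+N_{p_3}+\alpha\big(N_q+MN_{-q}+MN_{-q'}+M^{-1}\nu_0\big).\tag{4}
$$

Its total mass $|\nu|$ lies in $[3,4]$, and $\mathcal D$ is the image of $\nu/|\nu|$ under $S$. A mixture of a few atoms with a small diffuse part also appears in [9].

We call the $p_i$ *anchors*, $q$ the *probe*, and $-q,-q'$ the *guards*. The anchors will drive training. The probe is the state whose cost creates the barrier, and the guards use (3) to prevent the network from avoiding that cost. The normalized gap is

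$$
L(f)\triangleq\int\mathbb E\Big[\sum_{t\ge0}\gamma^tf(z_t)^2\,\Big|\,z_0\Big]\,d\nu(z_0).
$$

**Lemma 1.** *Let $k^\star=-\gamma\vartheta b\,d^\top F$ and*

$$
\begin{gathered}
A=S(F-b\,dk^\star)S^{-1},\qquad B=bSd,\qquad \Sigma^{1/2}=sbS,\\
Q=S^{-1}\big(\vartheta(I-\gamma F^\top F)-k^{\star\top}k^\star\big)S^{-1}.
\end{gathered}
$$

*Then $Q\succ0$, $(A,B)$ is controllable, $K^\star=k^\star S^{-1}$, $\delta^\star=b/10$, and (2) holds. Moreover, $\mathcal J^\star\le C\vartheta$ and $\Delta(\mu)=R^\star L(f)/|\nu|$, where $R^\star=1+\gamma\vartheta b^2|d|^2$.*

*Proof.* We have $I-\gamma F^\top F\succeq(1-\gamma)I$ and $|k^\star|=O(\vartheta)$, so $Q\succ0$. Each diagonal block of $F$ is controllable from its part of $d$, and the two blocks have disjoint spectra. Hence $(F,d)$ is controllable, and so is $(A,B)$.

For $u=k^\star z+f$, expanding the squares gives

$$
x^\top Qx+u^2+\gamma\vartheta|Fz+bfd|^2=\vartheta|z|^2+R^\star f^2.
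$$

Take expectations along (2), multiply by $\gamma^t$, and sum. The terminal term $\gamma^t\mathbb E|z_t|^2$ vanishes if $\mathcal J(\mu)<\infty$, because $Q\succ0$. It also vanishes if $L(f)<\infty$, because $\|F\|\le1$. Therefore, as an identity in $[0,\infty]$,

$$
\mathcal J(\mu)=\vartheta\,\mathbb E|z_0|^2+\frac{\vartheta\gamma ns^2b^2}{1-\gamma}+\frac{R^\star L(f)}{|\nu|}.
$$

The minimum is attained at $f=0$, whose closed-loop matrix $F$ has spectral radius $a$. ∎

We will repeatedly use two moment bounds. Suppose $|f(z)|\le C|z|$, and draw $z_0$ from one of the seven probability laws in (4). Then $|z_{t+1}|\le(1+Cb)|z_t|+b|\omega_t|$. Also, each center $p$ in (4) satisfies $Fp=p+O(b)$. For small $b$, it follows that

$$
\|z_t\|_{L^4}\le C\gamma^{-t/20},\qquad
\|z_t-p\|_{L^4}=o(1)\ \text{ for fixed }t\text{ if }z_0\sim N_p.\tag{5}
$$

**Lemma 2.** *Every linear gain with cost at most $\mathcal J(K_0)$ is stabilizing.*

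*Proof.* The baseline takes the values $-1,1,0$ at the anchors. By (5), its normalized gap is at most $2/(1-\gamma)+C\alpha M+o(1)\le3/(1-\gamma)$. If $f(z)=\kappa^\top z$ costs no more, the terms with $t=0$ give

$$
|\kappa_1|\le C,\qquad|\kappa_1+\kappa_2|\le\sqrt3/70<1/40,\qquad|\kappa|^2\le CM/\alpha .
$$

Suppose $F+bd\kappa^\top$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$ and eigenvector $z$. The $y$-rows give $|y|\le2b|\kappa||z|=o(1)|z|$. The first two rows then show that $\lambda'=(\lambda-a)/b$ is an eigenvalue of

$$
\begin{bmatrix}\kappa_1&\kappa_2+\varepsilon\\\kappa_1&\kappa_2\end{bmatrix}+o(1).
$$

The trace is $\kappa_1+\kappa_2+o(1)$ and the determinant is $-\varepsilon\kappa_1+o(1)$. Thus $|\lambda'|^2\le|\lambda'|/20+C/M$. For large $M$, this contradicts $|\lambda'|\ge1/10$. ∎

To define the trap, set $\Theta(f)=-f(q)$ in the deterministic case and $\Theta(f)=2\kappa_2$ in the noisy case. Both are continuous on $\mathcal P$. Let

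$$
\mathcal T\triangleq\{f\in\mathcal P:\ L(f)\le\alpha(1+0.7\gamma),\ \Theta(f)>h\}.\tag{6}
$$

**Lemma 3.** *Let $f\in\mathcal P$ satisfy $L(f)\le2\alpha$.*

*(i) (Mean gain) $|\kappa_1|\le\sqrt\alpha$, $|\kappa|\le C\sqrt M$, and $|\Theta(f)-2\kappa_2|\le2/\sqrt M$.*

*(ii) (Barrier) If $\Theta(f)=h$, then $L(f)>\alpha(1+0.7\gamma)$.*

*Proof.* (i) By (3), $f(z)^2+f(-z)^2\ge2(\kappa^\top z)^2$. Jensen's inequality gives

$$
\int f^2\,d(N_p+N_{-p})\ge2(\kappa^\top p)^2.\tag{7}
$$

Taking $p=e_1$ bounds $\kappa_1$. Since $\nu_0$ is symmetric with positive definite second moment, $\int f^2d\nu_0\ge|\kappa|^2/C$, which bounds $\kappa$. The initial costs of the guards give

$$
\int f^2\,dN_{-q}\le2/M,\qquad\int f^2\,dN_{-q'}\le2/M.\tag{8}
$$

In the deterministic case, $-f(q)=2\kappa_2-f(-q)+o(1)$, which proves the last claim. In the noisy case that claim holds by definition.

(ii) Let $z_0\sim N_q$, with successor $z_1$. We show that both $f(z_0)$ and $f(z_1)$ are close to $-h$.

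In the deterministic case, $f(z_0)=-h$, so $z_1=q'$. By (i) and (8),

$$
f(q')=2\kappa^\top q'+f(-q')=-h+O(M^{-1/2}).
$$

In the noisy case, $2\kappa_2=h$, so (3) reads

$$
f(z)+h=2\kappa^\top(z+e_2)+f(-z).\tag{9}
$$

Write $z_0=q+sb\,\omega$. Equations (8) and (9) give $\|f(z_0)+h\|_{L^2}\le2/\sqrt M$. Moreover,

$$
z_1=q'+sb\,(U+\omega_0),\qquad U=F\omega+s^{-1}\big(f(z_0)+h\big)d,\qquad\mathbb E|U|^2\le C.
$$

Given $z_0$, the density of $z_1$ with respect to $N_{q'}$ has $L^2(N_{q'})$ norm $e^{|U|^2/2}$. By Cauchy–Schwarz and (8),

$$
\mathbb E\big[\,|f(-z_1)|\ \big|\ z_0\big]\le e^{|U|^2/2}\sqrt{2/M}.
$$

With probability at least $1-C/\log M$ we have $|U|^2\le\frac12\log M$, and then the right side is at most $\sqrt2M^{-1/4}$. Also, $\|\kappa^\top(z_1+e_2)\|_{L^2}=o(1)$. Markov's inequality and (9) now give $|f(z_t)+h|\le M^{-1/8}$ for $t=0,1$, with probability at least $1-C/\log M$.

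In both cases, the first two steps of the probe yield

$$
L(f)\ge\alpha(1+\gamma)(h-M^{-1/8})^2(1-C/\log M).
$$

Since $(1+\gamma)h^2\ge(1+\gamma)(1-\gamma/10)\ge1+0.8\gamma$, the claim follows for large $M$. ∎

This proof uses no bound on the size or slope of $f$. The barrier is therefore independent of the network that realizes the controller.

**Lemma 4.** *Every $f\in\mathcal T$ has $L(f)\ge\alpha/4$ and satisfies $Fz+bf(z)d=\lambda z$ for some $z\ne0$ and $\lambda\ge1+b/10$.*

*Proof.* Since $h\ge0.95$, Lemma 3(i) gives $\kappa_2\ge0.45$. By (7), $L(f)\ge2\alpha(\kappa^\top q)^2\ge\alpha/4$.

For $\lambda\ge\lambda_0\triangleq1+b/10$, let $z(\lambda)=b(\lambda I-F)^{-1}d\ne0$. Then $z(\lambda_0)=(5+25\varepsilon,\,5,\,O(b))$, so

$$
\kappa^\top z(\lambda_0)\ge2.25-8\sqrt\alpha-o(1)>1 .
$$

By (3), there is a sign $\iota\in\{\pm1\}$ with $\iota f(\iota z(\lambda_0))>1$. The function $\lambda\mapsto\iota f(\iota z(\lambda))$ is continuous and tends to zero as $\lambda\to\infty$. It therefore equals $1$ at some $\lambda>\lambda_0$. For $z=\iota z(\lambda)$,

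$$
Fz+bf(z)d=\iota\big(Fz(\lambda)+bd\big)=\lambda z.\qquad∎
$$

We next describe the controller that training will produce. For $z\ne0$, define the smoothed half-space indicator

$$
H(z)\triangleq1-\frac{\angle(Sz,e_1)}{\pi}\in[0,1],\qquad\text{so that}\quad
\big|H(z)-\mathbf 1_{\{\xi>0\}}\big|\le\frac{\delta|z|}{|\xi|}.\tag{10}
$$

**Lemma 5.** *If $f\in\mathcal P$ and $|f(z)-\zeta H(z)|\le\alpha^{3/5}|z|$ for all $z\neq0$, then $L(f)\le\alpha(1+0.1\gamma)$ and $f\in\mathcal T$.*

*Proof.* By (10), $|\zeta H(z)|\le C(|z-p_i|+\delta)$ for each anchor. By (5), the anchors contribute at most $C\alpha^{6/5}+o(1)$ to $L(f)$. The component $\nu_0$ contributes at most $C\alpha/M$.

For the probe and guards, let $T_M=\lceil\log^2M\rceil$. Consider the event that the standard Gaussian vector in $z_0$, and $\omega_0,\dots,\omega_{T_M}$, all have norm at most $M^{1/6}$. Its complement has probability $O(M^{-4})$. By (5) and Cauchy–Schwarz, that complement and the times $t>T_M$ together cost $O(M^{-2})$ per unit mass.

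On the event, $z_t=\pm e_2+o(1)$ for $t\le T_M$. Whenever $\xi_t\le-gb/2$, equations (10) and (2), with $\alpha^{3/5}\le1/M$, give

$$
|f(z_t)|\le C/M,\qquad|\xi_{t+1}-\xi_t|\le2bM^{-1/6}.\tag{11}
$$

Each guard starts with $\xi_0\le-gb+O(bM^{-1/6})$. Since $T_MM^{-1/6}\to0$, it keeps $\xi_t\le-gb/2$ up to time $T_M$. Its cost per unit mass is thus $O(M^{-2})$.

The probe starts with $\xi_0=(1-g)b+O(bM^{-1/6})$. Hence $f(z_0)=-1+O(1/M)$ and $\xi_1=-gb+O(bM^{-1/6})$. From then on (11) applies, so its cost per unit mass is $1+O(1/M)$. In total,

$$
L(f)\le C\alpha^{6/5}+o(1)+\alpha(1+C/M)\le\alpha(1+0.1\gamma).
$$

Finally, both $-f(q)$ and $2\kappa_2=f(e_2)-f(-e_2)$ equal $1+O(1/M)$, which exceeds $h$. ∎

## IV. INITIALIZATION AND INDUCED TRAINING DYNAMICS

Normalize the weights by $\hat v_j=\sqrt{\beta m}\,v_j$ and $\hat w_j=\sqrt{m/\beta}\,w_j$. For arrays indexed by the neurons, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm with the sum over $j$ divided by $m$. Then

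$$
f(z)=\zeta-\xi+\big\langle\hat v,\sigma(\hat w^\top Sz)\big\rangle .
$$

Write $\bar w_j=\hat w_{j,0}\sim\mathcal N(0,I)$ for the initial first layer, and define the feature vectors

$$
\Phi_{\pm,j}=\sigma(\pm\bar w_{j1}),\qquad
\chi_j=\bar w_{j2}\mathbf 1_{\{\bar w_{j1}<0\}},\qquad
\Psi_j(z)=\frac{\sigma(\bar w_j^\top Sz)-\sigma(\bar w_{j1}\xi)}{\delta}.
$$

With $\xi_\pm=\sigma(\pm\xi)$, we have

$$
\sigma(\bar w^\top Sz)=\xi_+\Phi_++\xi_-\Phi_-+\delta\Psi(z).\tag{12}
$$

Note that $\Psi(p_1)=\Psi(p_2)=0$, and that $\Phi_+$ is orthogonal to both $\Phi_-$ and $\chi$.

**Lemma 6.** *There exist $m_0$ and $C_0>0$, independent of $\beta$, such that for $m\ge m_0$ the following event $\mathcal E$ has probability at least $1-e^{-C_0m}$:*

$$
\begin{gathered}
\|\hat v_0\|\le2/\sqrt\beta,\quad\|\bar w\|\le2\sqrt n,\quad\tfrac14\le\|\Phi_\pm\|^2\le1,\quad\|\chi\|\le1,\\
|\langle\chi,\Phi_-\rangle|\le\delta,\qquad\|\Psi(p_3)+\ell\chi\|\le C\sqrt\delta,\\
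\big|2\langle\chi,\Psi(z)\rangle-\zeta(1-H(z))\big|\le\delta|z|\quad\text{for all }z\neq0 .
\end{gathered}
$$

*Proof.* The quantities $\beta\|\hat v_0\|^2$, $\|\bar w\|^2$, $\|\Phi_\pm\|^2$, $\|\chi\|^2$, and $\langle\chi,\Phi_-\rangle$ have means $1,n,\frac12,\frac12,0$. The entry $\Psi_j(p_3)+\ell\chi_j$ is bounded by $\ell|\bar w_{j2}|$ in absolute value and vanishes unless $|\bar w_{j1}|\le\delta|\bar w_{j2}|$. Its second moment is therefore $O(\delta)$.

Gaussian integration by parts in $\bar w_{j2}$, followed by the usual arc-cosine formula [15], gives

$$
2\,\mathbb E[\chi_j\Psi_j(z)]=2\zeta\,\mathbb P\big(\bar w_{j1}<0,\ \bar w_j^\top Sz>0\big)=\zeta(1-H(z)).
$$

Given the first line of $\mathcal E$, both $\langle\chi,\Psi(z)\rangle$ and its mean are homogeneous and $C/\delta$-Lipschitz. It suffices to control their difference on a finite net of the sphere that does not depend on $m$.

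We are left with finitely many averages of independent sub-exponential variables whose laws depend on neither $m$ nor $\beta$. By Bernstein's inequality [16], each deviates from its mean by a fixed amount with probability at most $2e^{-cm}$, for some $c>0$. A union bound completes the proof. ∎

**Definition 1.** Let $\Lambda=10\sqrt n$. A network controller $f$ is *regular* if, for all $z$,

$$
|f(z)|\le\Lambda|z|,\qquad|\partial_\xi f(z)|\le\Lambda/\delta,\qquad|\nabla_{\zeta,y}f(z)|\le\Lambda,\tag{13}
$$

$$
\operatorname{sign}(\zeta)f(z)\ge-\Lambda|\xi|-\varepsilon|z|/20.\tag{14}
$$

Euler's identity $f(z)=\nabla f(z)^\top z$ holds everywhere under our convention for $\sigma'$. Hence a regular controller satisfies

$$
|\nabla f(z)|\le C\min\{1/\delta,\ |z|/|\xi|\}.\tag{15}
$$

Let $\varphi(z)$ be the derivative of $f(z)$ with respect to one weight. The corresponding derivative of $L$ is $DL[\varphi]=\sum_t\gamma^t\int\mathbb E[Y_t\mid z_0]\,d\nu$, with $Y_t$ as follows. In the noisy case, differentiating the Gaussian transition densities gives the likelihood-ratio formula [17]

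$$
Y_t=2f(z_t)\varphi(z_t)+s^{-1}f(z_t)^2\sum_{i<t}\varphi(z_i)\,d^\top\omega_i .\tag{16}
$$

In the deterministic case, the chain rule gives

$$
Y_t=2f(z_t)\big(\varphi(z_t)+\nabla f(z_t)^\top\dot z_t\big),\qquad
\dot z_{t+1}=D_t\dot z_t+b\varphi(z_t)d,\tag{17}
$$

where $\dot z_0=0$ and $D_t=F+bd\,\nabla f(z_t)^\top$.

These formulas define a linear functional $G[\varphi]\triangleq\frac{1-\gamma}2DL[\varphi]$ on measurable test functions. Let $|\varphi|_0=\sup_{z\neq0}|\varphi(z)|/|z|$. Let $|\varphi|_1$ be the maximum of $|\varphi|_0$ and the Lipschitz constants of $\varphi$ on the balls of radius $1/2$ around the anchors. The next lemma says that the policy gradient is close to a least-squares gradient on the three anchors.

**Lemma 7.** *If $f$ is regular, then*

$$
|G[\varphi]|\le C_M|\varphi|_0,\qquad
\Big|G[\varphi]-\sum_{i=1}^3f(p_i)\varphi(p_i)\Big|\le C_M\,\alpha\,|\varphi|_1 .
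$$

*Proof.* It suffices to prove two statements.

(a) If $|\varphi|_0\le1$, then $\mathbb E|Y_t|\le C_M(1+t)\gamma^{-t/2}$ for each component of $\nu$.

(b) If $|\varphi|_1\le1$ and $z_0\sim N_{p_i}$, then $\mathbb EY_t=2f(p_i)\varphi(p_i)+o(1)$ for each fixed $t$.

Indeed, (a) gives the first bound. By (a) and (b), the anchors contribute $\sum_if(p_i)\varphi(p_i)+o(1)$ to $G[\varphi]$. The other components have total mass at most $C\alpha M$.

*Noisy case.* Statement (a) follows from (16), Hölder's inequality, and (5). For (b), equations (13) and (15) give $|f|_1\le C$. Thus $|f(z)-f(p_i)|+|\varphi(z)-\varphi(p_i)|\le C|z-p_i|$ for all $z$. By (5), we may replace $f$ and $\varphi$ in (16) by their values at $p_i$, with error $o(1)$ in expectation. The second term then has mean zero.

*Deterministic case.* The main task is to bound products of the $D_t$, since $f$ is steep near $\xi=0$. All initial states lie in the cone $\mathcal C$. This cone is invariant, because on it

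$$
|y_{t+1}|\le\big(\tfrac12+Cb\big)|(\xi_t,\zeta_t)|,\qquad|(\xi_{t+1},\zeta_{t+1})|\ge(1-Cb)|(\xi_t,\zeta_t)| .
$$

Call a time *critical* if $|\xi_t|\le C_1b|\zeta_t|$. By (15), we can choose $C_1=O(1)$ so that $\|D_t\|\le\gamma^{-1/8}$ at noncritical times. At all times, $\|D_t\|\le CM$.

Put $\varrho_t=\xi_t/\zeta_t$ and $\phi_t=f(z_t)/\zeta_t$. In the wedge $|\varrho_t|\le\varepsilon/(20\Lambda)$ we have $|z_t|\le2|\zeta_t|$, so (13) and (14) give $-\varepsilon/4\le\phi_t\le2\Lambda$. Consequently,

$$
\varrho_{t+1}-\varrho_t=\frac{b\big(\varepsilon+\phi_t(1-\varrho_t)\big)}{a+b\phi_t}\in\big[\varepsilon b/4,\ Cb\big].
$$

After a critical time, the trajectory therefore stays in the wedge for at least $1/(C_Mb)$ steps. At most $1+8C_1/\varepsilon$ of these steps are critical, because $\varrho_t$ increases throughout. Any $t$ consecutive times thus contain at most $C_M(1+bt)$ critical ones. For small $b$, a product of $t$ consecutive Jacobians has norm at most

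$$
\gamma^{-t/8}(CM)^{C_M(1+bt)}\le C_M\gamma^{-t/4}.
$$

It follows from (17) and (5) that $\|\dot z_t\|_{L^2}\le C_M\,b\,t\,\gamma^{-t/4}$. Since $|\nabla f|\le CM/b$, this proves (a). For a trajectory from an anchor and fixed $t$, we have $z_t=p_i+o(1)$, $|\nabla f(z_t)|\le C$, and $\dot z_t=o(1)$. This proves (b). ∎

Let $f_k$ and $G_k$ correspond to $\theta_k$, and set

$$
\tau_k=\frac{2R^\star\beta\eta_k}{(1-\gamma)|\nu|},\qquad t_k=\delta^2\sum_{i<k}\tau_i .\tag{18}
$$

By Lemma 1, the update (1) becomes

$$
\begin{aligned}
\hat v_{j,k+1}&=\hat v_{j,k}-\tau_kG_k\big[\sigma(\hat w_{j,k}^\top Sz)\big],\\
\hat w_{j,k+1}&=\hat w_{j,k}-\tau_k\beta^{-2}\,\hat v_{j,k}\,G_k\big[\mathbf 1_{\{\hat w_{j,k}^\top Sz>0\}}Sz\big].
\end{aligned}\tag{19}
$$

For large $\beta$ the first layer moves little, as in [1] and in lazy training [14]. We track three scalars:

$$
c_{\pm,k}=\mp1+\langle\hat v_k,\Phi_\pm\rangle,\qquad
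r_0=1,\quad r_{k+1}=r_k+\tfrac12\tau_k\delta^2\ell\,f_k(p_3).
$$

The $c_\pm$ play the role of the two effective gains of [1]. The third is the gain on $\zeta$ in the half-space $\xi<0$, and it evolves more slowly by a factor $\delta^2$.

**Proposition 1.** *There exists $\beta_0$ such that the following holds on $\mathcal E$ if $\beta\ge\beta_0$ and all $\tau_i\le1/(1+\ell^2)$. For every $k$ with $t_k\le\alpha^{-1/4}$, the controller $f_k$ is regular and*

$$
f_k(z)=c_{+,k}\,\xi_++c_{-,k}\,\xi_-+\zeta\big(H(z)+r_k(1-H(z))\big)+O(\alpha^{2/3})|z|,\tag{20}
$$

$$
|c_{\pm,k}|\le2e^{-t_k/4}+C\alpha^{2/3},\qquad-C\alpha^{2/3}\le r_k\le e^{-t_k/4}+C\alpha^{2/3}.\tag{21}
$$

*Proof.* We use strong induction on the statement

$$
(\mathrm I_k)\qquad f_k\text{ is regular},\quad\|\hat v_k\|\le3/\delta,\quad|c_{\pm,k}|\le3,\quad-0.1\le r_k\le1.1 .
$$

Fix $k\ge0$ with $t_k\le\alpha^{-1/4}$, and assume $(\mathrm I_i)$ for all $i<k$. No constant below depends on $k$.

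*Step 1: the first layer.* By (19) and Lemma 7, for $i\le k$,

$$
\|\hat w_i-\bar w\|\le C_M\beta^{-2}\delta^{-3}\alpha^{-1/4}.
$$

Choose $\beta_0$ so that this is at most $\delta^2$ and $\|\hat v_0\|\le\delta$. Replacing $\hat w_i$ by $\bar w$ in the update of $\hat v_i$ then causes an error of norm at most $C_M\tau_i\delta^2$.

We also have $|\Psi_j|_1\le C|\bar w_j|$. Indeed, $|\Psi_j|_0$ and $|\nabla_{\zeta,y}\Psi_j|$ are at most $|\bar w_j|$. The derivative $\partial_\xi\Psi_j$ is bounded by $|\bar w_{j1}|/\delta$ and vanishes unless $|\bar w_{j1}\xi|\le\delta|\bar w_j||z|$, and $|z|/|\xi|\le C$ near the anchors.

Using (12), Lemma 7, and the estimate of $\Psi(p_3)$ in $\mathcal E$, we obtain for $i<k$

$$
\hat v_{i+1}=\hat v_i-\tau_i\Big(G_i[\xi_+]\Phi_++G_i[\xi_-]\Phi_--\delta\ell f_i(p_3)\chi+\delta E_i\Big),\qquad\|E_i\|\le C_M\alpha.\tag{22}
$$

*Step 2: the shape of the controller.* Put $X_i=\delta\hat v_i+2(1-r_i)\chi$, and let $\Pi$ be the orthogonal projection onto $\{\Phi_+,\Phi_-\}^\perp$. The definition of $r_i$ cancels the $\chi$ term of (22), so

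$$
\Pi X_{i+1}-\Pi X_i=-\tau_i\delta^2\,\Pi E_i .
$$

Hence $\|\Pi X_i\|\le\delta^2+C_M\alpha^{3/4}$ for $i\le k$. The remaining components are

$$
\langle X_i,\Phi_\pm\rangle=\delta(c_{\pm,i}\pm1)+2(1-r_i)\langle\chi,\Phi_\pm\rangle .
$$

Consider any $i\le k$ at which $c_{\pm,i}$ and $r_i$ satisfy the bounds in $(\mathrm I_i)$. These components are then $O(\delta)$, so $\|X_i\|\le\alpha^{2/3}$ and $\|\hat v_i\|\le3/\delta$. By Step 1 and (12),

$$
f_i(z)=c_{+,i}\,\xi_++c_{-,i}\,\xi_-+\zeta+\big\langle X_i-2(1-r_i)\chi,\Psi(z)\big\rangle+O(\delta)|z| .
$$

The last line of $\mathcal E$ now gives (20) at index $i$. In particular, (20) holds for every $i<k$.

*Step 3: the gain recursions.* For $i<k$, equation (20) shows that the values of $f_i$ at the anchors are $c_{+,i}$, $c_{-,i}$, and $\ell(c_{-,i}-r_i)$, up to $O(\alpha^{2/3})$. Put $\tilde c_i=c_{-,i}-\ell^2r_i/(1+\ell^2)$. Lemma 7 gives

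$$
G_i[\xi_+]=c_{+,i}+O(\alpha^{2/3}),\qquad G_i[\xi_-]=(1+\ell^2)\tilde c_i+O(\alpha^{2/3}).
$$

Take inner products of (22) with $\Phi_\pm$, and use the definition of $r_i$:

$$
\begin{aligned}
c_{+,i+1}&=\big(1-\tau_i\|\Phi_+\|^2\big)c_{+,i}+\tau_i\,O(\alpha^{2/3}),\\
\tilde c_{i+1}&=\big(1-\tau_i(1+\ell^2)\|\Phi_-\|^2\big)\tilde c_i+\tau_i\,O(\alpha^{2/3}),\\
r_{i+1}&=\Big(1-\frac{\tau_i\delta^2\ell^2}{2(1+\ell^2)}\Big)r_i+\tau_i\delta^2\,O\big(|\tilde c_i|+\alpha^{2/3}\big).
\end{aligned}
$$

The first two multipliers lie in $[0,1-\tau_i/4]$, and $|c_{+,0}|,|\tilde c_0|\le1+\delta$. Therefore, for $i\le k$,

$$
|c_{+,i}|,\ |\tilde c_i|\le\exp\Big(-\tfrac14\sum_{l<i}\tau_l\Big)+C\alpha^{2/3}.
$$

The exponential term contributes $O(\delta^2)$ in total to the third recursion, whose multiplier lies in $[0,1-\tau_i\delta^2/4]$. Thus $r_k$ is within $C\alpha^{2/3}$ of the product of those multipliers, which lies in $[0,e^{-t_k/4}]$. Since $|c_{-,k}|\le|\tilde c_k|+|r_k|$, this proves (21).

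*Step 4: closing the induction.* For small $\alpha$, (21) gives the bounds on $c_{\pm,k}$ and $r_k$ in $(\mathrm I_k)$. Step 2 then yields $\|\hat v_k\|\le3/\delta$ and (20) at index $k$. Since $\|\hat w_k\|\le3\sqrt n$, Cauchy–Schwarz gives

$$
|\partial_\xi f_k|\le1+9\sqrt n/\delta,\qquad|\nabla_{\zeta,y}f_k|\le1+9\sqrt n .
$$

Finally, (20) and (21) imply $|f_k(z)|\le5|z|$ and $\operatorname{sign}(\zeta)f_k(z)\ge-3|\xi|-C\alpha^{2/3}|z|$. As $C\alpha^{2/3}\le\varepsilon/20$, the controller $f_k$ is regular. ∎

## V. PROOF OF THEOREM 1

Each smallness condition above restricts one of $1/M,\alpha,b,\vartheta$ in terms of its predecessors only, so all of them can be met. The resulting problem depends on neither $m$, $\beta$, nor the step sizes. Lemmas 1 and 2 give Assumption 1, and the component $\nu_0$ gives Assumption 2. Take $\mathcal T$ from (6) and set

$$
\Delta^\circ=R^\star\alpha(1+0.1\gamma)/|\nu| .
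$$

*(i)* The first claim is Lemma 2. On linear gains, $\mathcal J$ is the undiscounted deterministic cost of $(\sqrt\gamma A,\sqrt\gamma B)$ with initial second moment $\mathbb E[x_0x_0^\top]+\gamma\Sigma/(1-\gamma)\succ0$. We apply the following result [3, Theorem 7 and its proof]. If the cost matrices and the initial second moment are positive definite and the initial cost is finite, then gradient descent with a small enough constant step contracts the cost gap by a fixed factor at every step. All iterates therefore lie in the sublevel set of Lemma 2. The gains converge geometrically too, because $\Delta(K)\ge\mathbb E[((K-K^\star)x_0)^2]$ by Lemma 1.

*(ii)* Lemma 4 supplies the eigenvector, with $x=Sz$ and $\delta^\star=b/10$. By homogeneity, the noise-free trajectory from $x$ is $\lambda^tx$. Lemmas 1 and 4 also give $\mathcal J(\mu)\ge\alpha/16$ on $\mathcal T$ and $\mathcal J^\star\le C\vartheta$. For small $\vartheta$, their ratio is at least $\Gamma$.

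*(iii)* Along the path, $L\le\alpha(1+\gamma/2)(1+0.1\gamma)\le\alpha(1+0.7\gamma)$. By Lemma 3(ii), the continuous function $\Theta$ never equals $h$. It starts above $h$, so the path stays in $\mathcal T$.

*(iv)* We work on the event $\mathcal E$ of Lemma 6. There, $|\mu_{\theta_0}(x)-K_0x|\le4\sqrt{n/\beta}\,|x|$. After enlarging $\beta_0$, a quadratic Lyapunov function for $A+BK_0$ also certifies $\mu_{\theta_0}$.

By (18), we can define $\eta_0$ so that $\eta_k\le\eta_0/\beta$ is equivalent to $\tau_k\le1/(1+\ell^2)$. Define $T$ so that the window in (iv) is $\alpha^{-1/4}/\Gamma\le t_k\le\alpha^{-1/4}$. For small $\alpha$ we have $\eta_0\le T$, and $e^{-t_k/4}\le\alpha^{2/3}$ throughout this window. Proposition 1 then gives

$$
|f_k(z)-\zeta H(z)|\le C\alpha^{2/3}|z|\le\alpha^{3/5}|z| .
$$

By Lemma 5, $\mu_{\theta_k}\in\mathcal T$ and $\Delta(\mu_{\theta_k})\le\Delta^\circ$. ∎

## VI. CONCLUSIONS

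The guarantee for ReLU policy gradient on scalar LQR has no analogue under the same assumptions in any higher dimension. We first built a cost barrier that bias-free one-hidden-layer networks of every width must climb. We then showed that all controllers behind it are destabilizing. Finally, we proved that training from the Gaussian initialization goes behind it with high probability, although the optimum is representable and linear policy gradient reaches it safely.

The construction relies on the linearity of the network's odd part and on the asymmetry of the initial states. The second feature is invisible to linear policies, whose cost depends only on second moments. Whether randomly initialized networks with biases or more layers can be trapped uniformly in their width is not settled here.
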